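\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\co}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mechanism}{Mechanism}

\title{A Short Proof That Two Agents with Interdependent Values\\
Have a Fair Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birmpas, Ezra, Leonardi, and Russo proved that, for two equally entitled agents
with monotone interdependent valuations over indivisible goods, some mechanism
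without payments always has a pure Nash equilibrium that is fair under the true
signals: one agent gets her maximin share and is envy-free up to any good, and
the other is envy-free. Their proof distinguishes two cases and relies on the
leximin++ theorem of Plaut and Roughgarden. We give a self-contained proof of a
few lines that needs neither. The first agent takes a most valuable bundle among
those that the second would not envy, breaking ties in favor of more goods, and
every guarantee follows from this choice. A similar argument reproves their
two-agent theorem for unequal entitlements (the AnyPrice share for one agent,
and the proportional share for the other if her valuation is XOS), and there it
also makes the fair equilibrium Pareto optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The oldest rule of fair division asks one person to cut and the other to choose.
With indivisible goods an even cut may not exist, so the cutter has to settle
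for less than envy-freeness (EF). Two standard substitutes are the maximin share
(MMS)~\cite{Budish11} and envy-freeness up to any good (EFX)~\cite{CKMPSW19}.
When entitlements differ, the AnyPrice share (APS)~\cite{BEF21} takes the place
of the MMS.

Incentives add a second obstacle. Without payments, truthfulness rules out these
guarantees already for two additive agents~\cite{ABCM17}. This led Amanatidis et
al.~\cite{ABFLLR24} to study the pure Nash equilibria (PNE) of non-truthful
mechanisms. For two agents with independent additive values, they showed that a
version of cut and choose has equilibria, and that these are MMS and EFX.

Birmpas, Ezra, Leonardi, and Russo~\cite{BELR23} carried this question to
\emph{interdependent} values~\cite{MW82}, where the worth of a bundle to one
agent may depend on what the other knows. Their central two-agent result
\cite[Theorem~3.1]{BELR23} assumes equal entitlements and monotone valuations.
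It provides a mechanism that always has a PNE which, under the true signals, is
MMS and EFX for the cutter and EF for the chooser.

Their proof, the only one we know of, compares the cutter's MMS with the best
value she can get without making the chooser envious. If the latter is larger,
the mechanism uses a cut attaining it. Otherwise it switches to a cut supplied
by the leximin++ theorem of Plaut and Roughgarden~\cite[Theorem~4.2]{PR20}. The
equilibrium property and EFX are then each verified separately in the two cases.

\subsection{Our Contributions}

We show that the second cut is never needed. Of any bundle and its complement,
the chooser is willing to give away at least one. Let the cutter take a best
bundle that he would give away, and among those a largest one. He would not give
away this bundle together with one more good $j$. He would therefore give away
the complement, which is his own bundle minus $j$. The cutter could have had
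that set, so she does not prefer it, and this is precisely EFX. The paper is
organized as follows.

\begin{itemize}
\item Section~\ref{sec:equal} proves \cite[Theorem~3.1]{BELR23} in full, for two
monotone agents with equal entitlements. The proof makes one extremal choice and
invokes no earlier result. The mechanism is a one-line rule that does not refer
to the valuations. The bid spaces and equilibrium reports of~\cite{BELR23} can
be kept if desired (Remark~\ref{rem:guess}).

\item Section~\ref{sec:unequal} proves \cite[Theorem~4.1]{BELR23}, for two
monotone agents with arbitrary entitlements, in the same manner. One agent gets
his APS, and the other gets her proportional share if her valuation is XOS. Our
equilibrium is also Pareto optimal, which answers, for these two guarantees, a
question in \cite[Section~7]{BELR23}.
\end{itemize}

The reduction for three or more agents and the impossibility results
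of~\cite{BELR23} are independent of these theorems, and we do not revisit them.

\subsection{Further Related Work on Cut and Choose}

Several ingredients below come from earlier work. That an informed cutter
optimizes subject to the chooser's no-envy constraint goes back, for divisible
goods, at least to Crawford~\cite{Crawford77}. The same optimization underlies
the first case in~\cite{BELR23}, and our arguments for the equilibrium property,
the MMS, and the proportional share are adapted from that paper.

Breaking ties by cardinality, and then moving one good, is the idea behind
leximin++~\cite{PR20}. Moving a good and letting the other agent choose again
also appears, for example, in a two-agent leximin++ argument of Hosseini et
al.~\cite[Appendix~A.4]{HPXZ26}. The bundle that our chooser receives is a
\emph{minimal bundle} in the sense of the undercut
procedure~\cite{BKK12,Aziz13}. Our observation is that applying the cardinality
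tie-break directly to the cutter's best responses yields equilibrium and
fairness together. Finally, bids that approve or veto sets of outcomes are
familiar from two-person implementation theory~\cite{LNS21}.

\section{Model}\label{sec:model}

We use the model of~\cite{BELR23} with two agents, agent~1 (she) and agent~2
(he). Let $M$ be a finite nonempty set of goods, and write
$\co{T}=M\setminus T$. All goods must be handed out, so an allocation is a pair
$(A_1,A_2)$ with $A_2=\co{A_1}$. Agent $i$ has an entitlement
$\alpha_i\in(0,1)$, where $\alpha_1+\alpha_2=1$, and a private signal
$s_i\in S_i$. We put $S=S_1\times S_2$. The valuations
$v_i:S\times 2^M\to\mathbb{R}_{\ge0}$ are public, normalized
($v_i(s,\emptyset)=0$), and monotone ($v_i(s,T)\le v_i(s,T')$ for
$T\subseteq T'$). Once the true signal vector $s$ is fixed, we abbreviate
\[
u_i(T)=v_i(s,T).
\]
We call $u_i$ \emph{XOS} if it is the maximum of finitely many nonnegative
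additive functions.

\paragraph{Fairness Notions.}
Let $P$ be the set of nonnegative price vectors on $M$ with total $1$, and let
$p(T)=\sum_{j\in T}p_j$.

\begin{definition}
With respect to $s$, an allocation has the indicated property for agent $i$ if
\begin{align*}
u_i(A_i)&\ge u_i(\co{A_i}), \tag{EF}\\
u_i(A_i)&\ge u_i(\co{A_i}\setminus\{j\})\quad\text{for all } j\in\co{A_i},
\tag{EFX}\\
u_i(A_i)&\ge \max_{T\subseteq M}\min\{u_i(T),u_i(\co{T})\}, \tag{MMS}\\
u_i(A_i)&\ge \alpha_i\,u_i(M), \tag{PROP}\\
u_i(A_i)&\ge \min_{p\in P}\ \max_{T:\,p(T)\le\alpha_i}u_i(T). \tag{APS}
\end{align*}
The first three notions are used only for equal entitlements. An allocation is
\emph{Pareto optimal} if no other allocation raises one of $u_1(A_1)$ and
$u_2(A_2)$ without lowering the other.
\end{definition}

\paragraph{Allocation Mechanisms.}
A mechanism $\cM$ specifies bid sets $B_1$ and $B_2$. Each agent $i$ submits a
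report $(r_i,b_i)\in S_i\times B_i$, and $\cM$ maps the two reports to an
allocation.

\begin{definition}
A pair of reports is a \emph{PNE} for $s$ if no agent $i$, by changing only
$(r_i,b_i)$, can obtain a bundle that is strictly better under the perceived
valuation $v_i((s_i,r_{-i}),\cdot)$.
\end{definition}

All our equilibria have $r=s$. Hence agent $i$ evaluates both the outcome and
every deviation by $u_i$.

\section{The Case of 2 Agents with Equal Entitlements}\label{sec:equal}

This section contains the proof of the main theorem, followed by a comparison
with the original construction.

\subsection{The Request-\&-Approve Mechanism}

\begin{theorem}[{\cite[Theorem~3.1]{BELR23}}]\label{thm:equal}
For two agents with equal entitlements and monotone interdependent valuations,
there is a mechanism that has, for every $s\in S$, a PNE whose allocation is MMS
and EFX for agent~1 and EF for agent~2, all with respect to $s$.
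\end{theorem}

\begin{mechanism}[Request-\&-Approve]\label{mech:equal}
Agent~1 bids a set $T\subseteq M$ and agent~2 bids a family
$\cF\subseteq 2^M$. Return $(T,\co{T})$ if $T\in\cF$, and $(\co{T},T)$
otherwise.
\end{mechanism}

Fix $s$, and let $\cF^*=\{T\subseteq M: u_2(\co{T})\ge u_2(T)\}$ be the family
of bundles that agent~2 can give away without envy. Clearly,
\begin{equation}\label{eq:star}
\text{for every } T\subseteq M,\quad T\in\cF^*\ \text{ or }\ \co{T}\in\cF^*.
\tag{$\star$}
\end{equation}
Among the members of $\cF^*$ that maximize $u_1$, let $T^*$ be one with the most
goods. Let the agents report their true signals and bid $T^*$ and $\cF^*$. The
outcome is $(T^*,\co{T^*})$, which is EF for agent~2 because $T^*\in\cF^*$.

\begin{lemma}\label{lem:pne}
These reports form a PNE.
\end{lemma}
\begin{proof}
Whatever agent~1 reports, by~\eqref{eq:star} she receives a member of $\cF^*$,
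and $T^*$ is a best one. Whatever agent~2 reports, he receives $T^*$ or
$\co{T^*}$, and he weakly prefers $\co{T^*}$.
\end{proof}

\begin{lemma}\label{lem:fair}
The allocation $(T^*,\co{T^*})$ is MMS and EFX for agent~1.
\end{lemma}
\begin{proof}
By~\eqref{eq:star}, $u_1(T^*)\ge\min\{u_1(T),u_1(\co{T})\}$ for every $T$, which
is MMS. For EFX, let $j\in\co{T^*}$. The set $T^*\cup\{j\}$ has more goods than
$T^*$ and, by monotonicity, at least the same $u_1$-value, so it is not in
$\cF^*$. By~\eqref{eq:star}, its complement $\co{T^*}\setminus\{j\}$ is in
$\cF^*$, and hence $u_1(\co{T^*}\setminus\{j\})\le u_1(T^*)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:equal}.

\subsection{Discussion on Mechanism~\ref{mech:equal}}

The mechanism ignores the reported signals, but the equilibrium bids depend on
all of $s$. The equilibrium of~\cite{BELR23} has the same dependence, since each
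agent there bids a correct guess of the other's signal. That format is easily
recovered, and it spares agent~2 from listing a large family.

\begin{remark}\label{rem:guess}
For each $t\in S$, fix bids $T^*(t)$ and $\cF^*(t)$ as constructed above for the
signal vector $t$. Take $B_1=S_2$ and $B_2=S_1$, and on reports
$(r_1,b_1),(r_2,b_2)$ run Mechanism~\ref{mech:equal} with $T^*(r_1,b_1)$ and
$\cF^*(b_2,r_2)$. A deviating agent changes only his or her own bid in
Mechanism~\ref{mech:equal}. By Lemma~\ref{lem:pne}, the reports
$((s_1,s_2),(s_2,s_1))$ therefore form a PNE, with the same allocation as
before.
\end{remark}

The result that~\cite{BELR23} imports from~\cite{PR20} states that every
monotone $u$ admits a two-part partition whose poorer part is worth exactly the
MMS, and at least as much as the richer part with any one good removed. This is
now a consequence of the proof: it is Lemma~\ref{lem:fair} with $u_1=u_2=u$.

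The tie-break cannot be dropped. Suppose that both agents are additive and value
goods $a$ and $b$ at $1$ and $0$. Then $\cF^*=\{\emptyset,\{b\}\}$ and both
members maximize $u_1$, but only the request $\{b\}$ gives EFX.

\section{The Case of 2 Agents with Unequal Entitlements}\label{sec:unequal}

For arbitrary entitlements, we again let agent~1 pick her favorite outcome among
those that are fair to agent~2. She supports it with prices at which he cannot
afford anything better.

\subsection{The Offer-\&-Approve Mechanism}

Apart from Pareto optimality, the following is \cite[Theorem~4.1]{BELR23}.

\begin{theorem}\label{thm:unequal}
For two agents with arbitrary entitlements and monotone interdependent
valuations, there is a mechanism that has, for every $s\in S$, a PNE whose
allocation is, with respect to $s$: (1)~APS for agent~2; (2)~PROP for agent~1,
provided that $v_1(s,\cdot)$ is XOS; and (3)~Pareto optimal.
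\end{theorem}

Call a set $Y$ \emph{affordable at $p$} if $p(Y)\le\alpha_2$, and fix an
ordering of $2^M$.

\begin{mechanism}[Offer-\&-Approve]\label{mech:unequal}
Agent~1 bids an offer $X\subseteq M$ and prices $p\in P$. Agent~2 bids a family
$\cG\subseteq2^M$. If $X\in\cG$, he receives $X$. Otherwise he receives the
first member of $\cG$ that is affordable at $p$, or $\emptyset$ if there is
none. Agent~1 receives the remaining goods.
\end{mechanism}

Fix $s$. Let $\tau=\min_{p\in P}\max_{Y:\,p(Y)\le\alpha_2}u_2(Y)$ be the APS of
agent~2. Since $u_2$ takes finitely many values, the minimum is attained at some
$p^*$. Put $\cG^*=\{Y\subseteq M:u_2(Y)\ge\tau\}$. By the definition of $\tau$,
\begin{equation}\label{eq:starstar}
\text{for every } p\in P,\ \text{ some member of } \cG^*
\text{ is affordable at } p. \tag{$\star\star$}
\end{equation}
Choose $X^*\in\cG^*$ to maximize $u_1(\co{X^*})$ and, subject to that,
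$u_2(X^*)$. Let the agents report their true signals and bid $(X^*,p^*)$ and
$\cG^*$. The outcome is $(\co{X^*},X^*)$, which is APS for agent~2 because
$X^*\in\cG^*$.

\begin{lemma}
These reports form a PNE.
\end{lemma}
\begin{proof}
Whatever agent~1 reports, by~\eqref{eq:starstar} agent~2 receives a member of
$\cG^*$, and among these $X^*$ leaves her the most. Whatever agent~2 reports, he
receives $X^*$ or a set affordable at $p^*$, and the latter is worth at most
$\tau\le u_2(X^*)$.
\end{proof}

\begin{lemma}
The allocation $(\co{X^*},X^*)$ is Pareto optimal. If $u_1$ is XOS, it is PROP
for agent~1.
\end{lemma}
\begin{proof}
A Pareto improvement would still give agent~2 a member of $\cG^*$, contradicting
the choice of $X^*$.

If $u_1$ is XOS, there is $q\in P$ with $u_1(T)\ge q(T)\,u_1(M)$ for all $T$.
Indeed, normalize an additive function that attains the maximum at $M$, or take
any $q$ if $u_1(M)=0$. By~\eqref{eq:starstar}, some $Y\in\cG^*$ has
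$q(Y)\le\alpha_2$. Hence
\[
u_1(\co{X^*})\ \ge\ u_1(\co{Y})\ \ge\ q(\co{Y})\,u_1(M)\ \ge\ \alpha_1u_1(M).
\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:unequal}.

\subsection{Discussion on Mechanism~\ref{mech:unequal}}

In the Price-\&-Choose mechanism of~\cite{BELR23}, agent~1 optimizes over the
bundles that agent~2 demands at some prices. Here she optimizes over all bundles
that meet his share. This family is closed under improvements for agent~2, which
is why Pareto optimality takes one line. The construction of
Remark~\ref{rem:guess} applies in the same way.

Pareto optimality cannot be added to Theorem~\ref{thm:equal} in general. The
allocation in that theorem is EFX for both agents, and there are two-agent
monotone instances in which no EFX allocation is Pareto
optimal~\cite[Theorem~5.6]{PR20}.

\section{Future Directions}

Both theorems assert the existence of one fair equilibrium. By
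\cite[Theorem~6.1]{BELR23}, a mechanism that always has equilibria cannot in
general make all of them MMS, or all of them EFX. Our equilibria, like the
original ones, also require each agent's bid to reflect the other's signal. It
would be interesting to know which restrictions on the interdependence allow
fair equilibria with less shared knowledge, and for which valuation classes the
guarantees of Theorem~\ref{thm:equal} can be combined with Pareto optimality.

\end{document}
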